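# Deflated restarting of GMRES with square-root storage for sectorial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

GMRES with deflated restarting, GMRES-DR$(m,k)$, keeps $k$ harmonic Ritz vectors and adds $s=m-k$ vectors per cycle. We analyze it in exact arithmetic, without assuming that any eigenvector converges. Let $A$ be nonsingular with condition number $\kappa$ and field of values in a sector $|\arg z|\le\omega<\pi/2$. If $ks$ exceeds a constant times $N\log 2\kappa$, then $(1+\eta)N+m$ matrix–vector products match any residual polynomial of degree $N$, up to an additive term. This term is exponentially small in $k$, relative to the maximum of the polynomial on the convex hull of the field of values and the origin. The constants depend only on $\omega$ and $\eta$. For Hermitian positive definite matrices, we find the worst-case cost of GMRES-DR up to absolute constants. It shows that storage of order $\sqrt N$ is also necessary. For the block method on such matrices, with two or more right-hand sides and $k\le m/2$, deflation does not improve the order of the worst-case cost.

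*Keywords:* Linear equations; GMRES; Deflated restarting; Field of values; Block methods

## 1. Introduction

Full GMRES [19] stores one vector for each step, so long runs have to be restarted. Deflated restarting [14,15], which is related to implicitly restarted Arnoldi [20], carries $k$ harmonic Ritz vectors from each cycle into the next. Morgan [16] extends it to several right-hand sides and reports large gains over plain restarting. The basic question is how much storage it needs in order to recover the convergence of full GMRES.

The gains are usually explained by the removal of small eigenvalues. The analyses in [6,13,18] assume that the retained space is invariant or nearly so, and compare the method with restarted GMRES on the rest of the spectrum. This predicts little when many more than $k$ eigenvalues are small. Güttel and Nyman [11] recently noted that bounds which ignore the spectrum do not appear to explain deflation effects. For eigenvalue problems, there are bounds for suitably chosen restart polynomials [1]. In the symmetric case, a different compression of the basis essentially preserves unrestarted convergence [3]. We know of no comparable result for the restart that GMRES-DR actually uses.

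Here we show that subspaces of dimension $m$ can do the work of nearly $m^2$ unrestarted steps. Suppose the field of values lies in a sector $|\arg z|\le\omega<\pi/2$, and the field of values bound for full GMRES reaches $\varepsilon$ at step $N$. Then GMRES-DR reaches $2\varepsilon$ within $(1+\eta)N+m$ products, where

$$m=O\big(\sqrt{N\log 2\kappa}+\log(1/\varepsilon)\big)$$

and the constant depends on $\omega$ and $\eta$. The matrix need not be normal, and no spectral gap is needed.

For Hermitian positive definite matrices, with $\kappa\ge6$, $k\ge1$ and $L=\log(1/\varepsilon)\ge1$, the worst-case number of products turns out to be of exact order

$$m+\sqrt\kappa\,L+\frac{\kappa L^2}{(m-k)(k+L)}.$$

Section 2 gives background on deflated restarting. The main theorem is in Section 3, and Section 4 has the positive definite case. Section 5 compares the block and non-block methods.

## 2. Deflated restarting

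We use exact complex arithmetic, the 2-norm and a zero initial guess. A *residual polynomial* has value 1 at the origin, and $\|g\|_E$ is the maximum of $|g|$ on $E$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Throughout, $A$ is nonsingular and its field of values $W(A)$ lies in $S_\omega=\{0\}\cup\{|\arg z|\le\omega\}$, with $\omega<\pi/2$. The Hermitian part $A_H$ is then positive definite, since the sector condition makes any null vector of $A_H$ a null vector of $A$. So $A=A_H^{1/2}(I+iZ)A_H^{1/2}$, with $Z$ Hermitian and $\|Z\|\le\tan\omega$. Inverting gives

$$W(A^{-1})\subset S_\omega\cap\{\operatorname{Re}\zeta\ge\cos^2\omega/\|A\|\}.\tag{1}$$

### 2.1. The polynomials of GMRES-DR

Let $s=m-k\ge1$ and $w_0=r_0=b$. Cycle $j$ finds the residual polynomial $Q_j$ of degree at most $m$ that minimizes the norm of $r_j=Q_j(A)w_{j-1}$. Equivalently, $r_j\perp A\mathcal K_m(A,w_{j-1})$. If $r_j=0$, the method stops and all later residuals are taken to be zero.

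Otherwise $Q_j$ has degree exactly $m$, because $r_j^*Ar_j\ne0$. Its roots are the harmonic Ritz values. Their reciprocals lie in $W(A^{-1})$, so the roots lie in $S_\omega$. Factor $Q_j=\pi_j\phi_j$ into residual polynomials, where $\pi_j$ has the $k$ roots of smallest modulus, and set $w_j=\phi_j(A)w_{j-1}$.

The retained harmonic Ritz vectors $\tilde y_i$ span $\mathcal K_k(A,w_j)$, with principal vectors used for multiple roots. Since $r_j=\pi_j(A)w_j$,

$$\operatorname{Span}\{\tilde y_1,\dots,\tilde y_k,r_j,Ar_j,\dots,A^{s-1}r_j\}=\mathcal K_m(A,w_j).$$

So this iteration is GMRES-DR$(m,k)$ [14,15]. The first $c$ cycles cost $k+cs$ products.

Put $\psi_j=\phi_1\cdots\phi_j$ and $R_j=\pi_j\psi_j=Q_j\psi_{j-1}$, with $\pi_0=\psi_0=R_0=1$. Then $r_j=R_j(A)b$, and

$$\|r_j\|\le\|g(A)\psi_{j-1}(A)b\|\tag{2}$$

for every residual polynomial $g$ of degree at most $m$. In particular, a cycle is at least as good as $s$ steps of GMRES from $r_{j-1}$.

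### 2.2. Shifted systems

The vector $\hat r_j(z)=r_j/R_j(z)$ is a residual for $(A-zI)x=b$. These collinear residuals are used in [4,8] to solve shifted systems. We use them only for analysis.

Suppose $z\notin S_\omega$, $\deg g\le s$ and $g(z)=1$. The polynomial $g\pi_{j-1}/\pi_{j-1}(z)-Q_j/Q_j(z)$ has degree at most $m$ and vanishes at $z$. Hence there is $v\in A\mathcal K_m(A,w_{j-1})$ with

$$g(A)\hat r_{j-1}(z)-\hat r_j(z)=(I-zA^{-1})v,\qquad v\perp\hat r_j(z).\tag{3}$$

### 2.3. Known polynomial bounds

Let $E\supset W(A)$ be compact and convex, with more than one point. Let $G_E$ be the Green's function of its complement with pole at infinity, extended by zero to $E$. The Bernstein–Walsh inequality [17] says that $|g(z)|\le\|g\|_E\,e^{dG_E(z)}$ if $\deg g\le d$.

The Faber polynomial $F_d$ of $E$ satisfies $\|F_d(A)\|\le2$ [2]. Also $\|F_d\|_E\le2$, and $|F_d|\ge e^{dG_E}-1$ outside $E$ [12]. Given $z\notin E$, take $g=F_d/F_d(z)$ if $e^{dG_E(z)}\ge3$, and $g=1$ otherwise. Then

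$$\deg g\le d,\qquad g(z)=1,\qquad\max\{\|g(A)\|,\|g\|_E\}\le3e^{-dG_E(z)}.\tag{4}$$

With $z=0$, this is the field of values bound for full GMRES.

If $A$ is Hermitian with spectrum in $[\lambda,1]$, then $d$ steps of GMRES multiply the residual norm by at most

$$1/\cosh(dy_\lambda),\qquad y_\lambda=2\operatorname{artanh}\sqrt\lambda.\tag{5}$$

For each $d$, some $A$ and $b$ attain this Chebyshev bound [10]. We will use that $y_\lambda\asymp\sqrt\lambda$ for $0<\lambda\le1/2$, and that

$$y^2/(2+y)\le\log\cosh y\le\min\{y,y^2/2\},\qquad y\ge0.\tag{6}$$

## 3. Nonsymmetric problems

This section establishes the following point.

*Point 1:* For sectorial matrices, the product $ks$ controls how long GMRES-DR keeps up with the bounds for full GMRES.

We first bound the shifted residuals, losing a factor at every restart. We then use them to build a comparison polynomial for a single cycle, so that the losses affect only an exponentially small term. Integrals of shifted residuals are familiar from restarted methods for matrix functions [5,9].

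### 3.1. Shifted residuals and harmonic Ritz values

Fix equally spaced angles $\omega<\omega_1<\omega_2<\pi/2$, and put

$$D=\mathbb C\setminus S_{\omega_1},\qquad\alpha=\frac{\pi}{2\pi-2\omega_1}<1,\qquad\Omega=\operatorname{conv}(W(A)\cup\{0\}).$$

Write $G=G_\Omega$ and $\kappa=\|A\|\|A^{-1}\|$. In Section 3, the constants $C,C_0,C_1,C_2\ge1$ depend only on $\omega$. In the two lemmas, $\|b\|=1$, $j\ge1$ and $r_j\ne0$.

**Lemma 1.** *With $\ell=C_0\log2\kappa$, we have $\|\hat r_j(z)\|\le e^{j\ell-jsG(z)}$ for all $z\in D$.*

**Proof.** Let $M=I-zA^{-1}$ and $d=\operatorname{dist}(0,W(M))$. For $\zeta\in W(A^{-1})$, the number $z\zeta$ makes an angle of at least $\omega_1-\omega$ with the positive axis. So

$$|1-z\zeta|\ge\sin(\omega_1-\omega)\max\{1,|z\zeta|\}.$$

By (1), this gives $\|M\|/d\le C\kappa$.

Let $u=g(A)\hat r_{j-1}(z)$ in (3). Then $v^*Mv=v^*u$, so $\|v\|\le\|u\|/d$ and $\|\hat r_j(z)\|\le(1+C\kappa)\|u\|$. Choose $g$ of degree at most $s$ from (4), with $E=\Omega$, and use induction on $j$. □

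Define

$$h(z)=j\ell+\log\frac{|R_j(z)|}{\|r_j\|}.$$

This function is harmonic in $D$, and Lemma 1 gives

$$h(z)\ge jsG(z)>0,\qquad\|\hat r_j(z)\|=e^{j\ell-h(z)},\qquad z\in D.\tag{7}$$

Positivity of $h$ limits where the harmonic Ritz values can accumulate. We also need

$$P_z(x)=\frac{zR_j(z)-xR_j(x)}{(z-x)R_j(z)},\qquad X(z)=P_z(A)b=(zI-A)^{-1}\big(zb-A\hat r_j(z)\big).$$

Here $P_z$ is a residual polynomial in $x$ of degree $\deg R_j$. The vector $R_j(z)X(z)$ is a polynomial in $z$, and $X$ is bounded at infinity. Since $W(A)\subset S_\omega$,

$$\|z(zI-A)^{-1}\|+\|A(zI-A)^{-1}\|\le C\qquad\text{for }|\arg z|\ge\omega_2.\tag{8}$$

**Lemma 2.** *Let $a>0$ and $H=h(-a)$. Let $\theta$ run over the roots of $R_j$, with multiplicity.*

(a) *If $0<|z|\le a$ and $|\arg z|\ge\omega_2$, then $h(z)\ge(|z|/a)^\alpha H/C_1$.*

(b) *We have $\sum_\theta a/(a+|\theta|)\le H/\cos\omega$.*

(c) *There is $\varrho\in[a/2,a]$, different from every $|\theta|$, such that $\|X(z)\|\le C_2e^{j\ell+C_2H}$ when $|z|=\varrho$ and $\operatorname{Re}z\ge0$.*

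**Proof.** The map $z\mapsto(-z)^\alpha$ takes $D$ onto the right half-plane. The Poisson representation of positive harmonic functions there shows that $h(-t)/t^\alpha$ is nonincreasing for $t>0$. Harnack's inequality along circular arcs gives $h(z)\ge h(-|z|)/C_1$ for $|\arg z|\ge\omega_2$. Together these prove (a).

The same monotonicity, and $a+\theta\in S_\omega$, give

$$\alpha H\ge a\frac{d}{da}h(-a)=\sum_\theta\operatorname{Re}\frac a{a+\theta}\ge\cos\omega\sum_\theta\frac a{a+|\theta|}.$$

This proves (b).

By (7) and (8), $\|X\|\le Ce^{j\ell}$ on the imaginary axis. The product $\prod_\theta(\theta-z)/(\bar\theta+z)$ has modulus one on that axis and cancels the poles of $X$. The maximum principle therefore gives

$$\|X(z)\|\le Ce^{j\ell}\prod_\theta\frac{|\theta|+|z|}{\big||\theta|-|z|\big|},\qquad\operatorname{Re}z\ge0.$$

For every $t>0$,

$$\frac2a\int_{a/2}^a\log\frac{t+\varrho}{|t-\varrho|}\,d\varrho\lesssim\frac a{a+t}.$$

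Indeed, for $t\ge2a$ the integrand is at most $2a/(t-a)$, and for $t<2a$ the left side is bounded because the logarithm is integrable. Sum over $t=|\theta|$, use (b), and choose $\varrho$ where the sum is at most its average. This proves (c). □

### 3.2. Comparing GMRES-DR to full GMRES

**Theorem 3.** *Let $0\le\omega<\pi/2$ and $0<\eta\le1$. There is a constant $K=K(\omega,\eta)$ with the following property. Let $A$ be nonsingular with $W(A)\subset S_\omega$, let $N\ge1$, and suppose*

$$ks\ge KN\log2\kappa,\qquad cs\ge(1+\eta)N.\tag{9}$$

*Then for every $b$ and every residual polynomial $q$ of degree at most $N$, the residual after $c$ cycles of GMRES-DR$(k+s,k)$ satisfies*

$$\|r_c\|\le\|q(A)b\|+Ke^{-k/K}\|q\|_\Omega\|b\|.\tag{10}$$

**Proof.** *Constants.* Let $\Lambda=(2C_2+4+2/\cos\omega)/\cos\omega_2$. Since $\alpha<1$, we can fix $\delta\in(0,1/2)$ such that

$$\Lambda\delta\le\beta:=\frac{\eta\delta^\alpha}{6C_1}.$$

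Put $\epsilon_0=\delta^\alpha\cos^2\omega/(4C_1)$, and require $K\ge\max\{e,1/\epsilon_0,3C_0/(\beta\epsilon_0)\}$.

We may assume $\|b\|=1$ and $r_c\ne0$. If $\epsilon_0k<1$, the last term of (10) is at least 1 and there is nothing to prove. If $N\le m$, the first cycle gives (10). So assume $\epsilon_0k\ge1$ and $N>m$. Residual norms do not increase, so we may take $c=\lceil(1+\eta)N/s\rceil\le3N/s$. Then (9) gives

$$c\ell\le\beta\epsilon_0k.\tag{11}$$

*Choice of a scale.* Choose $a>0$ with $NG(-a)=\epsilon_0k$. This is possible because $G$ is continuous, vanishes at 0 and tends to infinity. As $G(0)=0$, we have $G(z)=\int\log|1-z/\zeta|\,d\nu_\Omega(\zeta)$, where $\nu_\Omega$ is the equilibrium measure. For nonzero $\zeta\in S_\omega$,

$$\log|1+a/\zeta|\ge\log(1+a\cos\omega/|\zeta|)\ge\cos\omega\,\log(1+a/|\zeta|).$$

Also $\log|1-z/\zeta|\le\max\{1,|z|/a\}\log(1+a/|\zeta|)$. Hence

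$$NG(z)\le\frac{\epsilon_0k}{\cos\omega}\max\{1,|z|/a\},\qquad z\in\mathbb C.\tag{12}$$

*Choice of a cycle.* Let $j\le c$ be the first cycle for which $\phi_j$ has a root of modulus at most $a$. If there is none, let $j=c$. In both cases, all roots of $\psi_{j-1}$ have modulus greater than $a$. Define $h,H,X,\varrho$ for this cycle. We claim that

$$H\ge\epsilon_0k,\qquad NG(z)\le\frac{h(z)}{1+\eta}\quad\text{for }\delta a\le|z|\le a,\ |\arg z|\ge\omega_2.\tag{13}$$

If $j=c$, both statements follow from $h\ge csG\ge(1+\eta)NG$.

If $j<c$, the $k$ retained roots also have modulus at most $a$. So Lemma 2(b) gives $H\ge(k/2)\cos\omega\ge\epsilon_0k$. For the points $z$ in (13), Lemma 2(a) and (12) give

$$h(z)\ge\frac{\delta^\alpha k\cos\omega}{2C_1}=\frac{2\epsilon_0k}{\cos\omega}\ge2NG(z).$$

This proves (13). In particular $H\ge1$, and $j\ell\le\beta H$ by (11).

*The comparison polynomial.* Let $F(z)=e^{-\Lambda Hz/a}q(z)$. Since $A_H$ is positive definite, $e^{-tA}$ is a contraction for $t\ge0$. So $\|F(A)b\|\le\|q(A)b\|$. Define

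$$U=\{|z|<\delta a\}\cup\{|z|<\varrho,\ |\arg z|<\omega_2\},\qquad P(x)=\frac1{2\pi i}\oint_{\partial U}F(z)P_z(x)\frac{dz}z.$$

No root of $R_j$ lies on $\partial U$. The polynomial $P$ has degree at most $\deg R_j$, and $P(0)=F(0)=1$. For $x\notin\overline U$, Cauchy's theorem gives

$$P(x)=\frac{xR_j(x)}{2\pi i}\oint_{\partial U}\frac{F(z)\,dz}{(x-z)zR_j(z)}.$$

The integral is analytic in $x$ outside $\overline U$, where all roots of $\psi_{j-1}$ lie. So $\psi_{j-1}$ divides $P$, and the quotient has degree at most $m$. By (2),

$$\|r_c\|\le\|r_j\|\le\|P(A)b\|\le\|q(A)b\|+\|P(A)b-F(A)b\|.\tag{14}$$

*The error.* Let $\Gamma_2$ be the arc of $\partial U$ with $|z|=\varrho$, and let $\Gamma_1$ be the rest of $\partial U$. Let $\Gamma_3$ consist of the rays $\arg z=\pm\omega_2$, $|z|\ge\varrho$. The function $F$ decays exponentially in $S_{\omega_2}$, so $F(A)$ is given by its Cauchy integral over $\Gamma_1\cup\Gamma_3$. Subtracting that integral and using (8),

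$$\|P(A)b-F(A)b\|\le C\int_{\Gamma_1}|F|\,\|\hat r_j\|\frac{|dz|}{|z|}+\int_{\Gamma_2}|F|\,\|X\|\frac{|dz|}{|z|}+C\int_{\Gamma_3}|F|\frac{|dz|}{|z|}.$$

On $\Gamma_1$, (13) and Lemma 2(a) give $h-NG\ge\eta h/2\ge3\beta H$. By the Bernstein–Walsh inequality and (7),

$$|F|\,\|\hat r_j\|\le\|q\|_\Omega\exp(\Lambda\delta H+NG+j\ell-h)\le\|q\|_\Omega e^{-\beta H}.$$

Also $\int_{\Gamma_1}|dz|/|z|\le2\pi+2\log(1/\delta)$.

On $\Gamma_2\cup\Gamma_3$ we have $|z|\ge a/2$ and $\operatorname{Re}z\ge|z|\cos\omega_2$. So (12), (13) and the choice of $\Lambda$ give

$$|F(z)|\le\|q\|_\Omega\exp\big(-(2C_2+4)H|z|/a\big).$$

By Lemma 2(c), $j\ell\le H$ and $H\ge1$, the last two integrals are at most $C\|q\|_\Omega e^{-H}$.

The last term of (14) is therefore at most $C(1+\log(1/\delta))\|q\|_\Omega e^{-\beta\epsilon_0k}$. Increasing $K$ gives (10). □

**Corollary 4.** *Under the assumptions of Theorem 3, let $E\supset W(A)$ be compact and convex, with more than one point and $0\notin E$. Put $\gamma=e^{-G_E(0)}$. Then*

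$$\|r_c\|\le3\big(\gamma^N+Ke^{-k/K}\big)\|b\|.$$

*In particular, suppose $3\gamma^N\le\varepsilon\le1$, and take*

$$k=s=\big\lceil\sqrt{KN\log2\kappa}+K\log(3K/\varepsilon)\big\rceil.$$

*Then the relative residual is at most $2\varepsilon$ within $(1+\eta)N+m$ products.*

**Proof.** Take $q$ from (4), with $z=0$ and $d=N$. The sublevel sets of the Green's function of a convex set are convex, so $G_E\le G_E(0)$ on $\Omega$. The Bernstein–Walsh inequality gives $\|q\|_\Omega\le3$. Now apply Theorem 3. For the last statement, use $c=\lceil(1+\eta)N/s\rceil$. □

Applying (4) to each cycle separately gives $(3\gamma^s)^c$. That bound is useful only when $s$ is at least of order $1/\log(1/\gamma)$, which is about $N/\log(1/\varepsilon)$. For a fixed tolerance, the corollary lowers the storage from order $N$ to order $\sqrt{N\log2\kappa}$.

Theorem 3 also covers polynomials that remove small eigenvalues. Multiplying $q$ by $1-z/\lambda$, for an eigenvalue $\lambda$, increases $\|q\|_\Omega$ by a factor of at most $1+\kappa$. Keeping $K\log(1+\kappa)$ more vectors compensates for this. However, (10) says nothing about polynomials that are much larger than $e^{k/K}$ on $\Omega$, and the actual polynomial of full GMRES can be of that kind.

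## 4. Positive definite problems

For Hermitian positive definite matrices, we can remove the logarithm and find the cost for every amount of storage. Short recurrences are of course available for these matrices. We study them because they show the limits of deflated restarting.

*Point 2:* When storage is limited, keeping $k$ vectors improves the worst-case cost of restarted GMRES$(s)$ by a factor of order $1+k/\log(1/\varepsilon)$, and by no more.

### 4.1. An upper bound for any storage

The first part of the next lemma says that restarting smooths the starting vector $w_c$.

**Lemma 5.** *Let $A$ be Hermitian with spectrum in $(0,1]$. Let $\|b\|=1$, $k\ge1$ and $r_c\ne0$, and put $\rho=\|A^kw_c\|^{1/k}$.*

(a) *Every root $\sigma$ of $\psi_c$ is at least $\rho$, and $\sum_\sigma1/\sigma\le k/\rho$.*

(b) *For $a>0$ and $\chi(x)=x/(x+a)$, we have $\|\chi(A)r_c\|\le R_c(-a)\,T_s(1+2a)^{-c}$, where $T_s$ is the Chebyshev polynomial.*

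**Proof.** Let $\mu$ be the spectral measure of $w_{j-1}$. Then $Q_j$ is the orthogonal polynomial of degree $m$ for $x\,d\mu$. Its roots $\theta_1<\dots<\theta_m$, together with $\theta_0=0$, are the nodes of the Gauss–Radau rule for $\mu$. This rule has positive weights $\mu_i$ and is exact through degree $2m$. Thus

$$\|f(A)w_{j-1}\|^2=\sum_{i=0}^m\mu_i|f(\theta_i)|^2,\qquad\deg f\le m.$$

Let $\tau_j=\sum_{i>k}1/\theta_i$. At every node $x$,

$$0\le\phi_j(x)\le e^{-\tau_jx}\le(1+\tau_jx/k)^{-k}.$$

So $\|w_j\|\le\|w_{j-1}\|\le1$, and the weights sum to at most 1.

Put $\rho_j=\|A^kw_j\|^{1/k}$. In the $L^{2k}$ norm of the rule, $\rho_{j-1}=\|x\|_{2k}$ and $\rho_j=\|x\phi_j^{1/k}\|_{2k}$. Since $\phi_j$ vanishes at the $s$ largest nodes, $\rho_j\le\theta_k$.

The concave function $x/(1+\tau_jx/k)$ lies below its tangent $u+vx$ at $\rho_{j-1}$, and $u,v\ge0$. Minkowski's inequality gives

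$$\rho_j\le u+v\rho_{j-1}=\frac{\rho_{j-1}}{1+\tau_j\rho_{j-1}/k}.$$

So $1/\rho_j\ge1/\rho_{j-1}+\tau_j/k$. Summing gives the second claim of (a). The first follows from $\rho\le\rho_j\le\theta_k$.

For (b), use (3) with $z=-a$ and $g(x)=T_s(1-2x)/T_s(1+2a)$. The right side is $\chi(A)^{-1}v$, which is orthogonal to $\hat r_j(-a)$ in the inner product defined by $\chi(A)$. In the corresponding norm, each cycle therefore divides $\hat r_j(-a)$ by at least $T_s(1+2a)$. Now use $\chi^2\le\chi\le1$. □

**Theorem 6.** *Let $A$ be Hermitian with spectrum in $(0,1]$, let $k,N\ge1$, and suppose*

$$cs\ge9N+\frac{34N^2}{ks}.$$

*Then for every $b$ and every residual polynomial $q$ of degree at most $N$,*

$$\|r_c\|\le\|q(A)b\|+2^{1-k}\|q\|_{[0,1]}\|b\|.$$

**Proof.** We may assume $\|b\|=1$, $r_c\ne0$, $k\ge2$ and $N>m$. Let $B=\|q\|_{[0,1]}$ and $a=(k/(4N))^2\le1/16$. Within distance $t$ of $[0,1]$, the Bernstein–Walsh inequality gives $|q|\le Be^{2N\sqrt t}$. By Cauchy's estimate,

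$$\|q^{(i)}\|_{[0,1]}/i!\le Be^{2N\sqrt t}\,t^{-i},\qquad t>0.\tag{15}$$

*Case 1: $\rho\le a$.* Let $g$ be the Taylor polynomial of $q$ at 0 of degree $k-1$. Taking $t=(k/N)^2$ in (15),

$$\|(q-g)(A)w_c\|\le B(eN/k)^{2k}\rho^k\le B(e^2/16)^k\le2^{-k}B.$$

By Lemma 5(a), $|\psi_c|\le1$ on $[0,2\rho]$. The part of $w_c$ belonging to eigenvalues above $2\rho$ has norm at most $(2\rho)^{-k}\|A^kw_c\|=2^{-k}$. So $\|q(A)w_c\|\le\|q(A)b\|+2^{-k}B$. The result follows because $\|r_c\|\le\|g(A)w_c\|$, by (2).

*Case 2: $\rho>a$.* By Lemma 5(a), all roots of $\psi_c$ exceed $a$, and $\psi_c(-a)\le e^k$. Let $x_1,\dots,x_d$ be the roots of $\pi_c$ in $(0,a]$, and put $P(x)=\prod_{i=1}^d(x-x_i)$. Let $f$ be the residual polynomial with the other roots of $R_c$. Then $|f|\le1$ on $[0,2a]$, and

$$|P(-a)|f(-a)\le(2a)^d2^{k-d}e^k=a^d(2e)^k.\tag{16}$$

Let $g$, of degree at most $d$, interpolate $q$ at $0,x_1,\dots,x_d$. By (2), $\|r_c\|\le\|g(A)f(A)b\|$.

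By (15) with $t=2a$, divided differences of $q$ of order $i$ on $[0,1]$ are at most $M(2a)^{-i}$, where $M=Be^{k/\sqrt2}$. For $0\le x\le2a$, the interpolation remainder gives

$$|g(x)-q(x)|\le M(2a)^{-d-1}x|P(x)|\le6Ma^{-d}\chi(x)|P(x)|.$$

For $x>2a$, each node is at distance at least $x-a>a$ from $x$. The Newton form gives

$$|g(x)|\le\sum_{i=0}^dM(2a)^{-i}\frac{x|P(x)|}{(x-a)a^{d-i}}\le6Ma^{-d}\chi(x)|P(x)|.$$

The polynomial $Pf$ is a constant multiple of $R_c$. So Lemma 5(b) and (16) give

$$\|r_c\|\le\|q(A)b\|+6M(2e)^kT_s(1+2a)^{-c}.$$

Now $T_s(1+2a)=\cosh y$, with $y=2s\operatorname{arsinh}\sqrt a\ge0.49\,ks/N$. The assumption on $c$ implies $c\ge4k(1/y+2/y^2)$, so $T_s(1+2a)^c\ge e^{4k}$ by (6). Finally, $6e^{k/\sqrt2}(2e)^ke^{-4k}\le2^{1-k}$ for $k\ge2$. □

### 4.2. The worst case

For a lower bound, we must follow the harmonic Ritz values through many cycles. Our spectrum will consist of a short interval and $s$ isolated points. The weights of the isolated points will nearly repeat every two cycles, as in Forsythe's analysis of restarted conjugate gradients [7]. To control the drift we need a quantitative form of Szegő's asymptotics [21].

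Fix $k\ge1$ and an interval $J=[\lambda,a]$ with $0<\lambda<a$. Let $x_*$ be its midpoint and $\nu$ its arcsine probability measure. For real $\xi\notin J$, put

$$n_\xi=\int\frac{d\nu}{|x-\xi|}=\frac1{\sqrt{(\xi-\lambda)(\xi-a)}},\qquad d\nu_\xi=\frac{d\nu}{n_\xi|x-\xi|}.$$

Let $x(\zeta)=x_*+(a-\lambda)(\zeta+1/\zeta)/4$, and define $\zeta_\xi\in(-1,1)$ by $x(\zeta_\xi)=\xi$. Then $\nu_\xi$ is the image of the Poisson measure of $\zeta_\xi$ on the unit circle.

We consider functions $V$ that are real on $J$ and analytic on the disk $|x-x_*|\le2(a-\lambda)$. Let $[V]$ be the maximum of $|V-V(x_*)|$ on this disk. Define

$$\Delta_\xi(V)=\min_f\int\frac{f^2e^V\,d\nu}{|x-\xi|},\qquad e_\xi(V)=\log\Delta_\xi(V)-\int V\,d\nu_\xi.$$

The minimum is over real polynomials with $\deg f\le k$ and $f(\xi)=1$. Varying $f$ by multiples of $x-\xi$ shows that the minimizer is an orthogonal polynomial of degree $k$ for $e^Vd\nu$.

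**Lemma 7.** (a) *We have $\Delta_\xi(V)\ge n_\xi\zeta_\xi^{2k}\exp\int V\,d\nu_\xi$.*

(b) *There is an absolute constant $C_3$ such that, if $\xi\ge2a$ and $[V],[\tilde V]\le k/20$, then*

$$|e_\xi(V)-e_\xi(\tilde V)|\le C_3[V-\tilde V]/k.$$

**Proof.** Adding a constant to $V$ does not change $e_\xi(V)$, so let $V(x_*)=0$. Expand $V(x(\zeta))=v_0+\sum_{i\ge1}v_i(\zeta^i+\zeta^{-i})$. The $v_i$ are real, and $|v_i|\le4^{-i}[V]$. Put

$$S(\zeta)=\exp\Big(v_0/2+\sum_{i\ge1}v_i\zeta^i\Big).$$

Then $|S|^2=e^V$ on the circle, $S(\zeta_\xi)^2=\exp\int V\,d\nu_\xi$, and $|S|^{\pm1}\le e^{2[V]}$ for $|\zeta|\le2$.

To a real polynomial $f$ of degree at most $k$, associate the analytic function $F(\zeta)=\zeta^kf(x(\zeta))S(\zeta)$. Taking integrals and norms in the Poisson measure, we have

$$\frac{\exp e_\xi(V)}{n_\xi\zeta_\xi^{2k}}=\min_f\frac{\|F\|_2^2}{F(\zeta_\xi)^2}.\tag{17}$$

This is at least 1 because $F(\zeta_\xi)=\int F$. That proves (a).

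Next let $k$ be large and $[V]\le k/10$. The condition $\xi\ge2a$ gives $|\zeta_\xi|\le1/2$. Put $\epsilon=e^{-k/4}$. We show that (17) equals $2+O(\epsilon)$.

Let $u=\zeta^{2k}S/\bar S$ on the circle, and let $E$ be the Taylor polynomial of $1/S$ of degree $k$. On the closed unit disk, $|SE-1|\le e^{2k/5}2^{-k}\le\epsilon$. The polynomial defined by $f(x(\zeta))=\zeta^{-k}E(\zeta)+\zeta^kE(1/\zeta)$ has

$$F=SE+\zeta^k\cdot\zeta^kE(1/\zeta)S.$$

On the circle, $|F-1-u|\le2\epsilon$. The factor $\zeta^kE(1/\zeta)S$ is analytic and bounded by $1+\epsilon$ in the disk, so $F(\zeta_\xi)=1+O(\epsilon)$. It follows that $\int u=O(\epsilon)$ and $\|1+u\|_2^2=2+O(\epsilon)$. So (17) is at most $2+O(\epsilon)$.

For every $f$, we have $F\bar u=\bar F$ on the circle. Hence $2F(\zeta_\xi)=\int F(1+\bar u)$. The Cauchy–Schwarz inequality gives the matching lower bound.

Finally, let $[V]\le k/20$ and $[U]=1$. Use the minimizer for $V$ as a trial polynomial for $V+yU$. Since $U$ ranges over an interval of length at most 2 on $J$, Hoeffding's lemma gives

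$$e_\xi(V+yU)\le e_\xi(V)+e'y+y^2/2.$$

Here $e'$ is a difference of two averages of $U$, so $|e'|\le2$. The left side is smooth in $y$ and equality holds at $y=0$, so $e'$ is its derivative there.

For large $k$, take $y=\pm1/k$ and use the estimate of (17). This gives $|e'|\le O(k\epsilon)+1/(2k)$. Thus $|e'|\le C_3/k$ for all $k$. Integrating along the segment from $V$ to $\tilde V$ proves (b). □

Let $c$ be the least number of cycles that guarantees $\|r_c\|\le\varepsilon\|b\|$ for all $b$ and all Hermitian positive definite $A$, of any dimension, with condition number at most $\kappa$. We call $\mathcal M=k+cs$ the *worst-case cost*.

**Theorem 8.** *For $k,s\ge1$, $\kappa\ge6$ and $L=\log(1/\varepsilon)\ge1$, the worst-case cost of GMRES-DR$(m,k)$ on Hermitian positive definite systems is*

$$\mathcal M\asymp m+\sqrt\kappa\,L+\frac{\kappa L^2}{s(k+L)}.$$

**Proof.** Scale the spectrum into $[\lambda,1]$, where $\lambda=1/\kappa$.

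*Upper bound.* If $k<4L$, apply (5) with $d=s$ to each cycle. By (6), $\mathcal M\lesssim m+\sqrt\kappa L+\kappa L/s$, as required. If $k\ge4L$, then $2^{1-k}\le\varepsilon/2$. The Chebyshev residual polynomial for $[\lambda,1]$ of some degree $N\asymp\sqrt\kappa L$ has $\|q\|_{[\lambda,1]}\le\varepsilon/2$ and $\|q\|_{[0,1]}=1$. Apply Theorem 6 to it.

*Lower bound.* Clearly $\mathcal M\ge m$. The method cannot beat full GMRES, so the sharpness of (5) gives $\mathcal M\gtrsim\sqrt\kappa L$. Put

$$t=\tanh\frac L{4k}\asymp\frac L{k+L},\qquad a=\frac\lambda{t^2}.$$

It remains to prove $\mathcal M\gtrsim\kappa Lt/s$. If $a>1/(300s^2)$, then $\kappa Lt/s\lesssim\sqrt\kappa L$ and we are done. So assume $a\le1/(300s^2)$.

Let $c_*=\gamma_0\kappa Lt/s^2$, with $\gamma_0$ a small absolute constant. We construct a problem that has not converged after any $c\le c_*$ cycles. Note that

$$c_*(a-\lambda)s^2=\frac{2\gamma_0L}{\sinh(L/(2k))}\le4\gamma_0k.\tag{18}$$

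*The example.* Let $\xi_i=\sin^2(i\pi/(2s))$ for $1\le i\le s$, and $\Xi(x)=\prod_i(1-x/\xi_i)$. Then $\xi_i\ge i^2/s^2$, so $\sum1/\xi_i\le2s^2$, and $1/2\le\Xi\le1$ on $J=[\lambda,a]$.

The points $0,\xi_1,\dots,\xi_s$ are the Chebyshev extreme points. Their barycentric weights give $|\xi_i\Xi'(\xi_i)|=1/2$ for $i<s$, and $1$ for $i=s$. Hence

$$Y_i^*:=\frac{\exp\int\log\Xi\,d\nu_{\xi_i}}{|\Xi'(\xi_i)|}\in[\xi_i/2,\,2\xi_i].$$

Define the spectral measure $\mu$ of $b$ by

$$x\,d\mu=d\nu+\sum_{i=1}^su_i\delta_{\xi_i},\qquad u_i=Y_i^*\Delta_{\xi_i}(0).$$

The first $c_*$ cycles depend on only finitely many moments of $\mu$. Replacing $d\nu/x$ by a Gauss rule of high order therefore gives a finite diagonal matrix with the same polynomials and residual norms.

Put $V_j=2\log\psi_j$, $u_{ij}=u_i\psi_j(\xi_i)^2$ and $Y_{ij}=u_{ij}/\Delta_{\xi_i}(V_j)$. Then $Y_{i0}=Y_i^*$. We prove by induction, for $1\le j\le c_*$, that

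$$\sum_{\phi_j(\sigma)=0}\frac1\sigma\le50s^2,\qquad\Big|\log\frac{Y_{ij}}{Y_i^*}\Big|\le\frac{800C_3\,j(a-\lambda)s^2}k.\tag{19}$$

By (18), the last bound is at most 1 if $\gamma_0$ is small.

*The discarded roots.* The polynomial $Q_j$ is orthogonal to all lower degrees for the measure

$$d\tilde\mu=e^{V_{j-1}}d\nu+\sum_iu_{i,j-1}\delta_{\xi_i}.$$

Its roots are the eigenvalues of the form $\int xf^2d\tilde\mu$ relative to $\int f^2d\tilde\mu$, on polynomials of degree less than $m$.

Let $P$ be the orthonormal polynomial of degree $k$ for $e^{V_{j-1}}d\nu$. The measure $P^2d\tilde\mu$ has mass 1 on $J$. Its mass at $\xi_i$ is

$$m_i=Y_{i,j-1}\int\frac{P^2e^{V_{j-1}}d\nu}{\xi_i-x}\ge\frac{Y_{i,j-1}}{\xi_i}\ge\frac16.$$

Let $l_1,\dots,l_s$ be the Lagrange polynomials for $\xi_1,\dots,\xi_s$. On $J$ we have $|l_i|\le|l_i(0)|=1/|\xi_i\Xi'(\xi_i)|\le2$.

Restrict the two forms to the span of $Pl_1,\dots,Pl_s$. The matrix of the first form dominates $\operatorname{diag}(m_i\xi_i)$. The matrix of the second has diagonal entries at most $4+m_i$. Taking a trace, the reciprocals of the $s$ restricted eigenvalues sum to at most

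$$\sum_i\frac{4+m_i}{m_i\xi_i}\le50s^2.$$

By interlacing, the $s$ largest roots of $Q_j$ dominate these eigenvalues. This proves the first part of (19).

It follows that $|(\log\phi_j)'|\le100s^2$ for $|x|\le3a$, and the same holds for $\log\Xi$. So $[\log\phi_j]$ and $[\log\Xi]$ are at most $200(a-\lambda)s^2$. Put

$$\hat V=V_{j-1}+\log\phi_j+\log\Xi.$$

By (18), each of $[V_{j-1}]$, $[V_j]$ and $[\hat V]$ is at most $1600\gamma_0k$. We take $\gamma_0$ small enough that this is at most $k/20$.

*The weights.* Test the orthogonality of $Q_j=\pi_j\phi_j$ against $\Xi f$, with $\deg f<k$. This shows that $\pi_j$ is an orthogonal polynomial of degree $k$ for $e^{\hat V}d\nu$. In particular its roots lie in $J$. Now test against $\pi_j\Xi/(x-\xi_i)$ and divide by $\pi_j(\xi_i)^2$. We get

$$u_{i,j-1}\,\phi_j(\xi_i)\,\Xi'(\xi_i)=\Delta_{\xi_i}(\hat V).$$

Square this identity, and use $2\hat V-V_{j-1}-V_j=2\log\Xi$. The result is

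$$\log\frac{Y_{i,j-1}}{Y_i^*}+\log\frac{Y_{ij}}{Y_i^*}=2e_{\xi_i}(\hat V)-e_{\xi_i}(V_{j-1})-e_{\xi_i}(V_j).$$

By Lemma 7(b), the right side has modulus at most $800C_3(a-\lambda)s^2/k$. This completes the induction.

*The residual.* Let $c\le c_*$. On $J$ we have $V_c(x)\ge-200cs^2x$. For $\xi=0$, we have $\zeta_0^{2k}=e^{-L}$ and $\int x\,d\nu_0=1/n_0=\lambda/t$. Lemma 7(a) gives

$$\|r_c\|^2\ge\int\pi_c^2e^{V_c}\frac{d\nu}x\ge\Delta_0(V_c)\ge n_0e^{-L-200\gamma_0L}.$$

Also $\Delta_{\xi_i}(0)\le n_{\xi_i}\le2/\xi_i$ and $n_0\ge1/a\ge300s^2$. Thus

$$\|b\|^2=n_0+\sum_iu_i/\xi_i\le n_0+8s^2\le1.03\,n_0.$$

For small $\gamma_0$ and $L\ge1$, these bounds give $\|r_c\|>e^{-L}\|b\|$. So $\mathcal M\ge sc_*$. □

Let $N=\sqrt\kappa L$, which is the order of the worst-case cost of full GMRES. For $m\le N$, Theorem 8 says that GMRES-DR has worst-case cost $O(N)$ exactly when $s(k+L)\gtrsim N$. Taking $L$ fixed, we see that the condition on $ks$ in (9) is necessary apart from the constant and the logarithm.

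**Example 1.** Fix $\varepsilon$ and let $k=s\asymp\kappa^{1/4}$. GMRES-DR then needs $O(\kappa^{1/2})$ products for every positive definite problem. Suppose instead that GMRES$(s)$ is augmented with exact eigenvectors for the $k$ smallest eigenvalues. The remaining problem can still have condition number of order $\kappa$, so the worst case needs order $\kappa^{3/4}$ products (Theorem 9 below, with $p=1$). In the worst case, the harmonic Ritz vectors are thus more useful than the exact eigenvectors.

## 5. Comparing block to non-block

Now consider block-GMRES-DR$(m,p,k)$ [16], with $p$ right-hand sides and with $m$ and $k$ divisible by $p$. The first cycle uses a block Krylov subspace of depth $m/p$. Later cycles use the harmonic Ritz vectors for the $k$ smallest values, together with Krylov subspaces of dimension $l=(m-k)/p$ for all $p$ residuals.

We count $k+c(m-k)$ products for $c$ cycles. The worst-case cost $\mathcal M_p$ is defined as before, with every residual required to drop by the factor $\varepsilon$.

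*Point 3:* When the retained vectors are shared, one right-hand side can be left with none of them, and the worst-case gain is lost.

**Theorem 9.** *Let $\kappa\ge6$ and $L\ge1$, and let $p$ divide $m$ and $k$. Suppose that $p\ge2$ and $0\le k\le m/2$, or that $p=1$ and $k=0$. On Hermitian positive definite systems,*

$$\mathcal M_p\asymp m+p\sqrt\kappa\,L+\frac{p^2\kappa L}m.$$

**Proof.** Let $\lambda=1/\kappa$. Each cycle is at least as good as $l\asymp m/p$ steps of GMRES for each residual. So (5) and (6) give the upper bound.

For the lower bound, take $A=A_1\oplus\dots\oplus A_p$, with the $i$th right-hand side in the $i$th summand. Let $A_1,\dots,A_{p-1}$ be diagonal, with spectra in disjoint subintervals of $[\lambda,2\lambda]$ and right-hand sides of all ones. Give them enough distinct eigenvalues that no linear dependence occurs during the run. Let the last summand attain (5) on $[3\lambda,1]$ for $d=m/p$.

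The least squares and harmonic Ritz problems split over the summands. The first $p-1$ summands supply at least $k$ harmonic Ritz values in $[\lambda,2\lambda]$. This holds in the first cycle because $(p-1)m/p\ge k$, and afterwards because they contain the $k$ retained vectors. So no vector from the last summand is ever kept.

The last system therefore gets one cycle of GMRES$(d)$, followed by cycles of GMRES$(l)$. We use the argument for sublinear cycle convergence in [22]. The residuals satisfy $r_{j+1}=g(A)r_j$, for a real residual polynomial $g$ of degree at most $l$. Also $r_j\perp A\mathcal K_l(A,r_{j-1})$. Hence

$$r_{j-1}^*r_{j+1}=(g(A)r_{j-1})^*r_j=r_{j-1}^*r_j=\|r_j\|^2.$$

By the Cauchy–Schwarz inequality, the ratios $\|r_j\|/\|r_{j-1}\|$ do not decrease. So convergence requires $c\log\cosh(dy_{3\lambda})\ge L$. By (6), $c\gtrsim L(\sqrt\kappa/d+\kappa/d^2)$. The cost is at least $\max\{m,cm/2\}$, which gives the result. □

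For comparison, we can solve the $p$ systems one at a time with GMRES-DR$(m,m/2)$. When the terms proportional to $\kappa$ dominate, Theorems 8 and 9 show that this lowers the worst-case number of products by a factor of order $p(1+m/L)$. This quantifies the observation in [16] that limited storage works against block methods. It does not conflict with the gains from block deflation reported there, which are for particular matrices with random right-hand sides.

## 6. Conclusion

For matrices with field of values in a sector of half-angle less than $\pi/2$, GMRES-DR follows the field of values bound of full GMRES for $N$ steps with storage of order $\sqrt{N\log2\kappa}+\log(1/\varepsilon)$. No eigenvector has to converge. On Hermitian positive definite matrices, its worst-case cost is now known up to absolute constants, and the square root cannot be improved. These lower bounds concern GMRES-DR and its block version, not all methods with limited storage.

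Several questions remain. The constant $K$ in our proof is large and grows as $\omega\to\pi/2$ or $\eta\to0$, so Theorem 3 gives a scaling law and not a practical choice of $m$. We do not know whether the factor $\log2\kappa$ is needed for nonnormal matrices. Indefinite problems and rounding errors are not treated.

For block methods, the example in Theorem 9 spends all retained vectors on systems that converge quickly. It would be interesting to know whether random right-hand sides, or the removal of right-hand sides proposed in [16], restore the gain found here for one right-hand side.
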